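# Truncated linear statistics in the one-dimensional Riesz gas: a phase transition of continuously varying order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ harmonically trapped particles on a line with a Riesz repulsion of exponent $k>-2$. We work in the regime where energy dominates entropy, which includes every fixed temperature. Let $s$ be $1/N$ times the sum of the positions of the $\kappa N$ rightmost particles, with $0<\kappa<1$ fixed. For the one-component plasma ($k=-1$), Flack, Majumdar and Schehr found third-order transitions in the rate function of $s$ and asked what happens for general $k$. We prove that for every $k>-2$ the rate function has a transition at a point $s_c$. Its order is $1+2/|k|$ for $-2<k<1$ (infinite at $k=0$) and $2+1/k$ for $k\ge1$, so it equals three only for $k=\pm1$. For $k>-1$ this is the only singularity, and it marks the splitting of the gas into two intervals. We obtain the rate function in parametric form for all $s$ when $k\ge1$, and for $s\le s_c$ when $|k|<1$. For $k<-1$ our analysis of the rate function is restricted to a neighbourhood of its minimum.

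## 1. Introduction

A Riesz gas on the line consists of $N$ particles in a harmonic trap, repelling each other through the potential $g(x)=|x|^{-k}/k$, with $g(x)=-\ln|x|$ for $k=0$. The trap confines the gas when $k>-2$. After rescaling the positions to be of order one, the Boltzmann weight is $e^{-\beta_NE_N}$, with

$$E_N=\frac1{2N}\sum_ix_i^2+\frac{\alpha}{N^2w_N}\sum_{i\ne j}g(x_i-x_j),\qquad\alpha>0. \tag{1}$$

Here $w_N=1$ for $k<1$, and $w_N=N^{k-1}\sum_{r=1}^Nr^{-k}$ for $k\ge1$. We assume throughout that $\beta_N/N\to\infty$. A fixed inverse temperature $\beta$ for the unscaled gas corresponds to $\beta_N=\beta N(Nw_N)^{2/(k+2)}$. The case $k=-1$, $\beta_N=N^3$ is the one-component plasma, or jellium, as normalized in [1].

Order the particles and fix $0<\kappa<1$. Our observable is the truncated linear statistic (TLS)

$$s=\frac1N\sum_{i>(1-\kappa)N}x_i=T[\rho_N],\qquad T[\rho]=\int_{1-\kappa}^1X(u)\,du, \tag{2}$$

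where $\rho_N$ is the empirical measure and $X$ is the quantile function of $\rho$. If $\kappa N$ is not an integer, we take $T[\rho_N]$ as the definition.

Such statistics were introduced for the log-gas, where the Coulomb gas method gives an infinite-order transition at the typical value [2, 3]. For the jellium, Flack, Majumdar and Schehr [1] computed the rate function of (2). At fixed $\kappa$ it generically has three transitions, all of third order, one of them at the typical value. They proposed the extension to all $k>-2$ as an open problem.

For general $k$, the equilibrium density was found in [4]. The rightmost particle was found in [5] to have a third-order transition for every $k$, and hard walls are treated rigorously in [6]. Full linear statistics were studied in [7, 8], but the transition to a two-interval support is left aside in [8]. The closest precedent for our result is [9]. It gives arguments and numerical evidence that $\sum_i|x_i|^m$ in the log-gas has a splitting transition whose order depends on $m$.

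We now summarize our results. For a probability measure $\rho$ with finite second moment, let

$$\mathcal E[\rho]=\frac12\int x^2d\rho+\begin{cases}\alpha\iint g(x-x')\,d\rho(x)\,d\rho(x'),&k<1,\\[2pt] \frac{2\alpha}k\int\rho^{k+1}dx,&k\ge1.\end{cases} \tag{3}$$

The second line is $+\infty$ if $\rho$ has no density. Let $\rho_0$ be the minimizer, $\mathcal E_0=\mathcal E[\rho_0]$ and $\bar s=T[\rho_0]$.

**Theorem 1.** *For every $k>-2$, $s$ satisfies a large deviation principle with speed $\beta_N$ and good rate function*

$$\phi_\kappa(s)=\min\{\mathcal E[\rho]:T[\rho]=s\}-\mathcal E_0. \tag{4}$$

This statement is of a standard type (compare [10, 11, 12]), and we include a short proof covering all $k$. Our main result concerns the function (4).

**Theorem 2.** *For every $k>-2$, $\alpha>0$ and $0<\kappa<1$, there are a point $s_c$ and a function $\phi_{\rm reg}$, analytic near $s_c$, with the following properties. If $k\neq0$,*

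$$\phi_\kappa(s)-\phi_{\rm reg}(s)=\big(C_\pm+o(1)\big)\,|s-s_c|^{\nu},\qquad s\to s_c^\pm, \tag{5}$$

*where*

| range | order $\nu$ | location | amplitudes |
|---|---|---|---|
| $-2<k<-1$ | $1+2/\lvert k\rvert$ | $s_c=\bar s$ | $C_+>0,\ C_->0$ |
| $-1\le k<0$ | $1+2/\lvert k\rvert$ | $s_c=\bar s$ | $C_+>0,\ C_-=0$ |
| $0<k<1$ | $1+2/k$ | $s_c>\bar s$ | $C_+>0,\ C_-=0$ |
| $k\ge1$ | $2+1/k$ | $s_c>\bar s$ | $C_+=0,\ C_->0$ |

*If $k=0$, then $s_c=\bar s$. The difference in (5) vanishes for $s\le s_c$ and equals $\exp[-(C+o(1))/(s-s_c)]$ as $s\to s_c^+$, with $C>0$.*

*If $k>-1$, $\phi_\kappa$ is real analytic on $\mathbb R\setminus\{s_c\}$. The minimizer in (4) is then supported on one interval for $s\le s_c$ and on two intervals for $s>s_c$.*

The singular term cannot be absorbed into $\phi_{\rm reg}$, because either $\nu$ is not an integer or exactly one amplitude vanishes. The transitions at the typical value found in [1] and in [2, 3] are thus two members of a family in which every order larger than two occurs.

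To state explicit formulas, put $\gamma=(k+1)/2$ for $k<1$, let $Z=\int_{-1}^1(1-y^2)^\gamma dy$, and define on $(-1,1)$

$$q(y)=\frac{(1-y^2)^\gamma}Z,\quad Q(t)=\int_t^1q,\quad P(t)=Q(t)+\frac{t\,q(t)}{k+2},\quad R_0^{k+2}=\frac{2\pi\alpha(k+1)}{Z\cos(\pi k/2)}. \tag{6}$$

Let $t=t(\xi)$ be the branch of solutions of

$$Q(t)+\xi P(t)=\kappa(1+\xi) \tag{7}$$

with $t(0)=t_0=Q^{-1}(\kappa)$. Set

$$R=R_0(1+\xi)^{-1/(k+2)},\qquad\mu=\frac{R\,\xi}{q(t)}, \tag{8}$$

$$s=-\kappa\mu P(t)+\frac R{1+\xi}\left[\frac{(1-t^2)q(t)}{k+3}+\xi\left(\frac{(k+1)q(t)}{(k+2)^2}+\frac{tP(t)}{k+2}\right)\right]. \tag{9}$$

Put $\xi_c=0$ for $k\le0$. For $0<k<1$, let $\xi_c$ be the first zero, as $\xi$ decreases from $0$, of

$$D=\xi+\frac{k(k+2)}{(k+1)^2}(1-t^2). \tag{10}$$

**Theorem 3.** *Let $|k|<1$. As $\xi$ runs over $[\xi_c,\infty)$, the function (9) decreases from $s_c$ to $-\infty$, and $\phi_\kappa(s)=-\int_{\bar s}^s\mu\,ds'$. Continuing these formulas through $\xi_c$ gives $\phi_{\rm reg}$. If also $k\ne0$, then as $s\to s_c^+$*

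$$\phi_\kappa-\phi_{\rm reg}\sim\frac{|kA\mu|}{2(4-k^2)}\left|\frac{d_k\,kA}{\mu}\right|^{2/k},\qquad d_k=\frac{2^{k+1}\pi^2\alpha}{\Gamma(k+1)\,\Gamma(1-\frac k2)^2\cos\frac{\pi k}2}. \tag{11}$$

*Here $\mu$ is evaluated on the continued branch. One may take $A=q(t_0)/R_0$ for $k<0$, while $A$ is given by (28) for $k>0$.*

For $k\ge1$ the rate function is given for all $s$ in Section 4.2.

The paper is organized as follows. Section 2 reduces the problem to a gas in a potential with a kink. Section 3 describes the optimal configurations, and Section 4 locates the phase boundary. Section 5 determines the singularity, and Section 6 concludes. Three appendices contain the proofs of Theorem 1 and of two lemmas.

## 2. General setup: a potential with a kink

We use two standard facts. First, $\mathcal E\ge\frac14\int x^2d\rho-C$, and the sublevel sets of $\mathcal E$ are compact for the Wasserstein distance $W_1$, for which $T$ is continuous. Second, for $k<1$ and a charge $u$ of total mass zero,

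$$\|u\|^2:=\iint g\,u\,u=\frac{a_k}{2\pi}\int|\hat u(p)|^2|p|^{k-1}dp,\qquad a_k=\frac{\pi}{\Gamma(k+1)\cos(\pi k/2)}>0, \tag{12}$$

with $a_{-1}=2$. Hence $\mathcal E$ is strictly convex, as it also is for $k\ge1$.

As in [1], we introduce a chemical potential $\mu$ and set $\Lambda(\mu)=\min(\mathcal E+\mu T)$. Then

$$\phi_\kappa(s)\ge\Lambda(\mu)-\mu s-\mathcal E_0, \tag{13}$$

with equality if some minimizer has $T=s$. To remove the ordering we use the identity of Rockafellar and Uryasev [13],

$$T[\rho]=\min_c\Big\{\kappa c+\int(x-c)_+d\rho\Big\}. \tag{14}$$

The minimum is attained exactly when $\rho((c,\infty))\le\kappa\le\rho([c,\infty))$. We call such a $c$ a *threshold* of $\rho$. Let $\mathcal E_{\mu,c}$ be (3) with $x^2/2$ replaced by

$$V(x)=\tfrac12x^2+\mu\,[\kappa c+(x-c)_+], \tag{15}$$

and let $F(\mu,c)=\min\mathcal E_{\mu,c}$.

**Lemma 1.**

*(a) Every minimizer $\rho$ of $\mathcal E+\mu T$ minimizes $\mathcal E_{\mu,c}$ for some threshold $c$ of $\rho$.*

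*(b) For $\mu\le0$ the minimizer is unique, and $\Lambda(\mu)\ge F(\mu,c)$ for all $c$. If the minimizer of $\mathcal E_{\mu,c}$ has threshold $c$, it minimizes $\mathcal E+\mu T$.*

*(c) Suppose the minimizer is unique for every $\mu$, and let $s(\mu)$ be its value of $T$. Then $s(\mu)+\kappa^2\mu$ is continuous and nonincreasing. Thus $s(\mu)$ is a bijection of $\mathbb R$, and $\phi_\kappa'(s)=-\mu(s)$.*

*Proof.* For $\mu\ge0$ we have $\mathcal E+\mu T=\min_c\mathcal E_{\mu,c}$, which gives (a) in this case. For $\mu\le0$ we have $\mathcal E+\mu T=\max_c\mathcal E_{\mu,c}$. This functional is strictly convex, and (b) follows.

For $\mu<0$, $\mathcal E_{\mu,c}[\rho]$ is convex in $\rho$ and concave in $c$. All the minimizers involved lie in one compact convex sublevel set of $\mathcal E$, since $V-x^2/2$ is $|\mu|$-Lipschitz. Sion's minimax theorem gives $\Lambda=\sup_cF$. The supremum is attained because $F\to-\infty$ as $|c|\to\infty$. At a maximizing $c$, the minimizer $\rho$ satisfies
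$$\Lambda=F(\mu,c)\le\mathcal E_{\mu,c}[\rho]\le(\mathcal E+\mu T)[\rho]=\Lambda.$$
Both inequalities are equalities, which proves (a).

For (c), compactness shows that each one-sided derivative of the concave function $\Lambda$ is the value of $T$ at a minimizer. So $\Lambda$ is $C^1$ with $\Lambda'=s(\mu)$. If $\bar x$ is the mean of $\rho$, then $\mathcal E+\mu T$ equals $\frac12\bar x^2+\mu\kappa\bar x$ plus a translation invariant term that is affine in $\mu$. Hence $\Lambda+\kappa^2\mu^2/2$ is concave. The last claim follows from equality in (13). ∎

## 3. Minimum energy configurations at fixed chemical potential

### 3.1 An explicit family of charge distributions

Let $-2<k<1$ with $k\ne-1$. We first solve the equilibrium equation on an interval without imposing positivity. Such signed equilibria are a classical tool of potential theory; see for instance [14].

Put $\tau(t)=(1-t^2)^\gamma/\Gamma(k+2)$. Let $S$ be the fundamental solution of $(-\Delta)^\gamma$,

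$$S(y)=\frac{\Gamma(-k/2)}{4^\gamma\sqrt\pi\,\Gamma(\gamma)}\,|y|^k\quad(k\ne0),\qquad S(y)=-\frac1\pi\ln|y|\quad(k=0). \tag{16}$$

For $k<-1$ it is a Hadamard finite part. For $|k|<1$ and $y,t\in(-1,1)$, define

$$\eta_t(y)=\frac{(k+1)^2}{2(k+2)}\,q(y)\int_0^1\frac{v^{\gamma-1}\,dv}{\sqrt{(y-t)^2+v(1-y^2)(1-t^2)}}. \tag{17}$$

We extend $q$ and $\eta_t$ by zero. Then $\tau(t)\eta_t(y)$ is the Green function of $(-\Delta)^\gamma$ on $(-1,1)$, and it differs from $S(y-t)$ by a smooth function on $(-1,1)^2$ [15]. For $-1<k<0$, evaluating the beta integral over $v\in(0,\infty)$ turns (17) into

$$\eta_t(y)=\frac{S(y-t)}{\tau(t)}-\frac{(k+1)^2}{2(k+2)}\,q(y)\int_1^\infty\frac{v^{\gamma-1}\,dv}{\sqrt{(y-t)^2+v(1-y^2)(1-t^2)}},\quad|y|<1. \tag{18}$$

For $k<-1$ we define the distribution $\eta_t$ by (18). In that case $\int_t^1\eta_t$ means $\frac12\int[1+\operatorname{sgn}(y-t)]\eta_t$, with an odd smoothing of the sign, and $\int_t^1y\eta_t$ means $\int(y-t)_+\eta_t+t\int_t^1\eta_t$. In all cases $\eta_t/q$ is bounded outside any neighbourhood of $t$, locally uniformly in $t$.

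**Lemma 2** (Appendix B). *On $(-1,1)$,*

$$2\alpha\,g*q=-R_0^{k+2}\,\frac{y^2}2,\qquad2\alpha\,g*\eta_t=-\frac{R_0^{k+2}}{q(t)}\,[(y-t)_+-P(t)y], \tag{19}$$

*up to additive constants that are analytic in $t$, and jointly in $(t,k)$ for $k\neq0$. Moreover*

$$\begin{gathered}\int\eta_t=1,\qquad\int y\,\eta_t=\frac t{k+2},\qquad\int y^2\eta_t=\frac{2t^2+k+1}{(k+2)(k+3)},\\ \int_t^1\eta_t=P(t),\qquad\int_t^1y\,\eta_t=\frac{(k+1)q(t)}{(k+2)^2}+\frac{tP(t)}{k+2}.\end{gathered} \tag{20}$$

For any $|t|<1$ and $\xi>-1$, define $R$ and $\mu$ by (8), and set

$$m=-\mu P(t),\qquad c=m+Rt,\qquad\tilde\rho(m+Ry)=\frac{q(y)+\xi\,\eta_t(y)}{R(1+\xi)}. \tag{21}$$

This charge has mass one, and its mass to the right of $c$ is $K=(Q+\xi P)/(1+\xi)$. Equation (7) says that $K=\kappa$. When it holds, (20) shows that $\tilde\rho$ has mean $-\kappa\mu$ and that $\int_c^\infty x\tilde\rho$ is given by (9).

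By (19), $V+2\alpha g*\tilde\rho$ equals a constant $\mathcal C$ on $I=[m-R,m+R]$. Put
$$\zeta=V+2\alpha\, g*\tilde\rho-\mathcal C,\qquad\tilde F=\tfrac12\Big(\mathcal C+\int V\tilde\rho\Big).$$
Expanding the quadratic form gives, for every probability measure $\rho$ of finite energy,

$$\mathcal E_{\mu,c}[\rho]=\tilde F+\int\zeta\,d\rho+\alpha\|\rho-\tilde\rho\|^2. \tag{22}$$

For $k<-1$ one first mollifies $\tilde\rho$. The passage to the limit is justified because $g*\tilde\rho$ is locally Lipschitz, and because for $k>-2$ the singularity $|x-c|^k$ has finite energy and pairs with Lipschitz functions.

**Lemma 3.** *Suppose that $\int|x-x'|^{-a}\tilde\rho(x')\,dx'>0$ for all $x\notin I$ and $a\in\{k+2,k+3\}$, as is the case when $\tilde\rho\ge0$. Then $\zeta\ge0$.*

*Proof.* We have $g''(x)=(k+1)|x|^{-k-2}$ for $x\neq0$. If $k>-1$, then $\zeta''>0$ outside $I$. Also $\zeta$ is $C^1$ near the edges, where $\tilde\rho$ is Hölder continuous with exponent $\gamma>k$. The claim follows.

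If $k<-1$, Hölder's inequality shows that $\zeta$ is $C^2$ near the edges, because $(k+2)-\gamma<1$. So $\zeta$, $\zeta'$ and $\zeta''$ vanish there. Outside $I$, $\zeta'''$ has the sign of $x-m$, and the claim follows again. ∎

In particular $\tilde\rho=\rho_0$ at $\xi=0$. We will also need the identity

$$d\tilde F=\Big[\kappa c+\int(x-c)_+\tilde\rho\Big]d\mu+\mu(\kappa-K)\,dc. \tag{23}$$

For $k>-1$ and $\xi>0$ we have $\tilde\rho\geq0$, so $\tilde F=F(\mu,c)$. At nearby parameters $\tilde F$ is then at most $\mathcal E_{\mu',c'}[\tilde\rho]$, with equality at the given point, and this proves (23). By Lemma 2, both sides of (23) are analytic in $(t,\xi)$, and jointly in $k$ on $(-2,0)$. Hence (23) holds for all parameters.

### 3.2 The two phases for $|k|<1$

Let $\omega=-P'$. It is the probability density proportional to $(1-y^2)^{\gamma-1}$, and we denote its orthonormal polynomials by $p_n$. The Pólya–Szegő formula [16] states that $g*(p_n\omega)=\lambda_np_n$ on $[-1,1]$. For $n\ge1$, $\lambda_n$ is a fixed positive multiple of $\Gamma(n+k)/n!$.

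Suppose that a signed measure of mass $M$ on $[-1,1]$ has potential $U$ almost everywhere on that interval, with $U$ analytic near $[-1,1]$. Pairing with $p_n\omega$ determines all its moments, so the measure equals

$$(M+\mathcal LU)\,\omega,\qquad\mathcal LU=\sum_{n\ge1}\lambda_n^{-1}p_n\int Up_n\,\omega. \tag{24}$$

The coefficients decay geometrically and $\lambda_n^{-1}$ grows polynomially. Hence $\mathcal L$ maps bounded holomorphic functions on an ellipse with foci $\pm1$ compactly into those on any smaller such ellipse.

**Proposition 4.** *Let $|k|<1$ and let $\rho$ minimize $\mathcal E+\mu T$. One of the following holds.*

- *Phase I: $\mu<0$, and the support consists of two disjoint intervals, of masses $1-\kappa$ and $\kappa$.*
- *Phase II: $\rho=\tilde\rho$ for some $(t,\xi)$ satisfying (7) and (8).*

*Proof.* Take $c$ from Lemma 1(a). By Frostman's conditions, for a suitable constant $\mathcal C$ the function $\zeta=V+2\alpha g*\rho-\mathcal C$ satisfies $\zeta\ge0$ almost everywhere and $\zeta\le0$ on the support. The support is therefore compact.

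On the closure of a bounded gap of the support, $\zeta$ is continuous by monotone convergence. It is strictly convex there unless $\mu<0$ and $c$ lies inside the gap. Strict convexity would force $\zeta<0$ in the gap. So there is at most one gap, and it can occur only as in phase I.

No component is a single point. An isolated atom has infinite energy for $k\ge0$. For $k<0$ it creates a cusp $-|x|^{|k|}$ that makes $\zeta$ negative nearby.

The density cannot behave as a positive multiple of $(b-x)^{\gamma-1}$ at a right edge $b\neq c$. Otherwise $\zeta'(x)\to-\infty$ as $x\downarrow b$, and again $\zeta<0$. The same holds at left edges.

Now suppose that the support is one interval $[m-R,m+R]$. Then $c$ is an interior point. Indeed, otherwise (24) shows that $\rho$ has no atoms, and $c$ cannot be a threshold. Put $t=(c-m)/R$ and $\xi=\mu q(t)/R$. By (19), the charge
$$\rho-R^{k+1}R_0^{-k-2}\,(q+\xi\eta_t)\big((x-m)/R\big)$$
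has an affine potential on the interval. By (24), it is $\omega$ times an affine function. Positivity of $\rho$ and the edge argument force this affine function to vanish at both ends, so it is zero. The total mass now gives (8), the slope of the potential gives $m=-\mu P(t)$, and the threshold condition gives (7). ∎

### 3.3 Analyticity in phase I

**Proposition 5.** *Let $|k|<1$. If the minimizer at $\mu_0$ is in phase I, then $s(\mu)$ is analytic near $\mu_0$.*

*Proof.* Write $\rho=\rho_1+\rho_2$, with supports $I_j=m_j+R_j[-1,1]$ and masses $M_1=1-\kappa$, $M_2=\kappa$. Up to a constant, the part $\rho_j$ feels the field
$$V_j=\tfrac12x^2+\mu\,\delta_{j2}\,x+2\alpha\, g*\rho_{3-j},$$
which is analytic near $I_j$. By (24) and the edge argument, $\rho_j$ is the image on $I_j$ of $h_j\omega$, where

$$h_j=M_j-\frac{R_j^k}{2\alpha}\,\mathcal L\big[V_j(m_j+R_j\,\cdot)\big],\qquad h_j(\pm1)=0. \tag{25}$$

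Inside $I_j$ we have $2\alpha a_k(-\Delta)^\gamma\rho_j=V_j''\ge1$. The maximum principle then bounds $\rho_j$ below by a positive multiple of $(1-y^2)^\gamma$. So $h_j/(1-y^2)>0$ on $[-1,1]$.

Regard (25) as an equation for the four endpoints and for $h_1,h_2$. We take the $h_j$ in the Banach space of bounded holomorphic functions on a thin ellipse that are real on the real axis. The equation is analytic in the unknowns and in $\mu$. Its linearization is the identity plus a compact operator, so it is invertible if it is injective.

Take a vector in its kernel, and let $\dot\rho$ be the corresponding variation of the density. Since $h_j$ and its variation vanish at $\pm1$, $\dot\rho$ exists in $L^1$ and is $O(d^{\gamma-1})$, where $d$ is the distance to the edges. The linearized equation says that on each $I_j$ the charge $\dot\rho$ has mass zero and $g*\dot\rho$ is constant. Hence $\|\dot\rho\|^2=0$ and $\dot\rho=0$. The coefficient of $d^{\gamma-1}$ at an edge is a nonzero multiple of the velocity of that edge. So the edges do not move, and then the $h_j$ do not vary either.

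The implicit function theorem gives solutions that are analytic in $\mu$, and they remain positive. To see that they are minimizers, set
$$\zeta_j=\tfrac12x^2+\mu\,\delta_{j2}\,x+2\alpha\, g*\rho-\mathcal C_j,$$
with $\mathcal C_j$ chosen so that $\zeta_j=0$ on $I_j$. Each $\zeta_j$ is $C^1$ and strictly convex off the support. It is therefore positive on the half-line and on the gap adjacent to $I_j$, including at the far end of the gap. The affine function $\zeta_2-\zeta_1$ thus vanishes at some $c$ in the gap. Then $\zeta_1+\mu(x-c)_+$ is nonnegative and vanishes on the support. So $\rho$ minimizes $\mathcal E_{\mu,c}$, and Lemma 1(b) applies. Finally, $s=\int x\,d\rho_2$ is analytic in $\mu$. ∎

## 4. The phase boundary in the $(\kappa,s)$ plane

### 4.1 The case $k<1$

We keep $k\neq-1$ and put $z=(k+1)\xi/(k+2)$. On the curve (7) we have $P-\kappa=tq/[(k+2)(1+\xi)]$. Differentiating (7) and (8) gives

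$$\frac{dt}{d\xi}=\frac{t(1-t^2)}{(k+2)(1+\xi)(1-t^2+z)},\qquad\frac{d\mu}{d\xi}=\frac R{q(t)}\,\frac{(1+z)^2-t^2}{(1+\xi)(1-t^2+z)}. \tag{26}$$

From (9) we then obtain

$$v:=-\frac{ds}{d\mu}\Big|_{\xi=0}=\kappa^2+\frac{(1-t_0^2)\,q(t_0)^2}{(k+2)^2}>0. \tag{27}$$

Now let $|k|<1$. We determine which solutions of (7) have $\tilde\rho\ge0$.

For $\xi\ge0$, the left side of (7) decreases strictly in $t$ from $1+\xi$ to $0$. So there is exactly one solution. It has $\tilde\rho\ge0$ and $d\mu/d\xi>0$.

For $\xi<0$ and $k\le0$, the density $\tilde\rho$ tends to $-\infty$ at $c$.

For $\xi<0$ and $k>0$, the density is continuous, and (17) gives

$$A:=\tilde\rho(c)=\frac{(k+1)^2\,q(t)}{k(k+2)(1-t^2)R(1+\xi)}\;D. \tag{28}$$

Thus $D\ge0$ is necessary for positivity. It is also sufficient. Indeed, $(-\Delta)^\gamma\tilde\rho>0$ in the interior of $I\setminus\{c\}$, so the maximum principle gives $\tilde\rho>0$ there. The ratio $\tilde\rho/q$ stays strictly positive at the edges as well. This is because the value of $\eta_t/q$ at $\pm1$ is $k(1\pm t)/(k+1)<1$ times its value at $t$.

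In the region $\xi\le0$, $D\ge0$, we have
$$1+\xi\ge(k+1)^{-2},\qquad-z\le\frac k{k+1}(1-t^2)<1-|t|.$$
So (26) is regular there, $d\mu/d\xi>0$, and $|t|$ does not increase when $\xi$ decreases. The branch starting at $t_0$ therefore reaches $D=0$ at some $\xi_c\in(-1,0)$. At any solution of (7) with $D=0$, (26) gives

$$\frac{dD}{d\xi}=\frac{1-k^2t^2}{1+k(k+2)t^2}>0. \tag{29}$$

Hence any solution in this region can be continued up to $\xi=0$ without leaving it; note that (7) keeps $t$ away from $\pm1$. So there are no other admissible solutions.

For $|k|<1$, the solutions with $\tilde\rho\ge0$ thus form exactly the arc $\xi\ge\xi_c$, along which $\mu$ increases from $\mu_c=\mu(\xi_c)$. They are the unique minimizers, by Proposition 4 when $\mu\ge0$ and by Lemmas 3 and 1(b) when $\mu<0$. For $\mu<\mu_c$ the minimizer is in phase I.

Lemma 1(c) and Proposition 5 now prove the parametric formula in Theorem 3. They also prove the last paragraph of Theorem 2 for $|k|<1$, with $s_c=s(\mu_c)$.

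### 4.2 The case $k\ge1$

By convexity, the minimizer of $\mathcal E_{\mu,c}$ is
$$\rho=\lambda\,[2(\mathcal C-V)]_+^{1/k},\qquad\lambda=\Big(\frac k{4\alpha(k+1)}\Big)^{1/k}.$$
Put $\epsilon=2(\mathcal C-V(c))$. For $\epsilon\ge0$, define $r_M(\epsilon)$ by
$$\lambda\int_0^\infty(\epsilon+2r_Mu-u^2)_+^{1/k}\,du=M.$$
For $\epsilon>0$ this function is analytic, has negative derivative, and tends to $-\infty$. We now impose that $c$ is a threshold, as Lemma 1(a) allows.

If $\epsilon>0$, the masses on the two sides of $c$ give $c=r_{1-\kappa}(\epsilon)$ and $-c-\mu=r_\kappa(\epsilon)$. Integrating $(x+\mu)\rho$ over $x>c$, we find

$$\mu=-r_\kappa(\epsilon)-r_{1-\kappa}(\epsilon),\qquad s=-\kappa\mu+\frac{\lambda k}{2(k+1)}\,\epsilon^{1+1/k}. \tag{30}$$

The support is one interval. This family covers each $\mu>\mu_c=-r_\kappa(0)-r_{1-\kappa}(0)$ exactly once.

If $\epsilon\le0$, the gas forms two complete clouds of radii $r_{1-\kappa}(0)$ and $r_\kappa(0)$, centred at $0$ and $-\mu$. This requires $\mu\le\mu_c$ and gives $s=-\kappa\mu$.

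The minimizer is therefore unique, and $\phi_\kappa(s)=-\int_{\bar s}^s\mu\,ds'$ is analytic away from $s_c=-\kappa\mu_c>\bar s$. For $s\ge s_c$ it equals
$$\phi_{\rm reg}(s)=\phi_\kappa(s_c)+\frac{s^2-s_c^2}{2\kappa}.$$

As $\epsilon\to0^+$, the integral defining $r_M$ differs by $O(\epsilon^{1+1/k})$ from the mass of a complete cloud of radius $(r_M^2+\epsilon)^{1/2}$. Hence $r_M(\epsilon)=r_M(0)-\epsilon/(2r_M(0))+o(\epsilon)$, and $s_c-s$ is asymptotic to a positive multiple of $\epsilon$. By (30),
$$\phi_\kappa'-\phi_{\rm reg}'=-\frac{\lambda k}{2\kappa(k+1)}\,\epsilon^{1+1/k}.$$
Integrating proves Theorem 2 for $k\ge1$.

## 5. The large deviation function near the transition

In Sections 5.1 and 5.2 we take $-2<k<1$ with $k\ne-1$. Along (7) we have $ds/d\mu<0$ at $\xi_c$, by (27) if $k\le0$ and by Lemma 1(c) if $k>0$. So

$$\phi_{\rm reg}(s)=\tilde F-\mu s-\mathcal E_0 \tag{31}$$

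is analytic near $s_c$, which is the value of (9) at $\xi_c$. By (23), $\phi_{\rm reg}'=-\mu$. For $k>-1$ this function equals $\phi_\kappa$ on $s\le s_c$.

In the remaining cases $\tilde\rho$ fails to be positive in a small window around $c$. We show that the singularity is the energy needed to restore positivity there.

### 5.1 Reduction to a local problem

Let $(t,\xi)\to(t(\xi_c),\xi_c)$ through parameters for which $\tilde\rho$ is not positive, with $\mu$ of fixed sign. We do not impose (7) yet. Uniformly near $c$,

$$\tilde\rho(x)=A+B\,S(x-c)+O(|x-c|),\qquad B=\frac{\mu}{2\alpha a_k}. \tag{32}$$

For $k\le0$, $B\to0$ and $A\to q(t_0)/R_0$. For $k>0$, $B$ has a negative limit, and $A\to0^-$ is given by (28). Choose a height $H$, a length $\ell\to0$ and a profile $f$ as follows.

| range | $H$ | $\ell$ | $f$ |
|---|---|---|---|
| $k<0$ | $A$ | $\lvert A/B\rvert^{1/k}$ | $1+\operatorname{sgn}(\mu)\,S$ |
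| $k=0$ | $\lvert B\rvert$ | $e^{-\pi A/\lvert B\rvert}$ | $-S$ |
| $0<k<1$ | $\lvert A\rvert$ | $\lvert A/B\rvert^{1/k}$ | $-1-S$ |

In each case $\ell/H\to0$. Therefore

$$\tilde\rho(c+\ell y)=H\,[f(y)+o(1)], \tag{33}$$

where the remainder is a function tending to zero locally uniformly. We need two further facts.

*Positivity outside the window.* There is a fixed $M_0$ such that $\tilde\rho\ge0$ for $|x-c|\ge M_0\ell$. To see this, fix a small $\delta>0$. For $|x-c|\ge\delta$, the ratio $\tilde\rho/q$ converges uniformly to a function bounded below by a positive constant (see Section 4.1 for $k>0$). For $r=|x-c|\in[M_0\ell,\delta]$, (32) gives the lower bound $A+BS(r)-Cr$. If $k<0$, this exceeds $A/2-C\delta>0$. If $k\ge0$, it is concave in $r$ and positive at both ends.

*The inequality $\zeta\ge0$.* Take a fixed smooth cutoff $\chi$, supported inside the limiting interval and equal to one near the limit of $c$. Then $(1-\chi)\tilde\rho\ge0$, while $\chi\tilde\rho$ converges as a distribution to a nonzero positive measure. Consider the functions $x'\mapsto|x-c|^a/|x-x'|^a$ with $x\notin I$. On the support of $\chi$ they are uniformly positive, and their derivatives of each order are uniformly bounded. So Lemma 3 applies.

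Let $\mathcal H$ be the Hilbert space of distributions $u$ with $\hat u\in L^2(|p|^{k-1}dp)$, equipped with the norm (12). Define
$$J(f)=\min\{\|u\|^2:\ u\in\mathcal H,\ u+f\ge0\}.$$

**Lemma 6** (Appendix C).

*(a) For each profile in the table, $0<J(f)<\infty$.*

*(b) The value $J(f)$ is approached by even, compactly supported $u\in\mathcal H$ of mass zero for which $u+f$ is bounded below by a positive constant.*

*(c) Let $0<|k|<1$ and $b_k=2^k\pi/\Gamma(1-k/2)^2$. Then $J(-1/k-b_kS)=a_kb_k/(4-k^2)$.*

Write the minimizer of $\mathcal E_{\mu,c}$ as $\tilde\rho+Hu((x-c)/\ell)$. By (22), $F-\tilde F\ge\alpha H^2\ell^{2-k}\|u\|^2$. By (33), every weak limit of these $u$ in $\mathcal H$ satisfies $u+f\ge0$. Lower semicontinuity of the norm gives

$$F(\mu,c)\ge\tilde F+(\alpha J(f)+o(1))\,H^2\ell^{2-k}. \tag{34}$$

### 5.2 Order and amplitude of the transition

We claim that, along the curve (7),

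$$\phi_\kappa(s)-\phi_{\rm reg}(s)=(\alpha J(f)+o(1))\,H^2\ell^{2-k}. \tag{35}$$

*Upper bound.* Fix $u$ as in Lemma 6(b), and put $\rho=\tilde\rho+Hu((x-c)/\ell)$. Close to the critical point, $\rho$ is a probability measure on $I$, by (33) and positivity outside the window. Since $u$ is even with mass zero, $\rho$ has threshold $c$ and mean $-\kappa\mu$. By (14) and (22),
$$(\mathcal E+\mu T)[\rho]=\tilde F+\alpha\|u\|^2H^2\ell^{2-k},\qquad T[\rho]=s+O(H\ell^2).$$
A translation by some $d=O(H\ell^2)$ makes $T=s$. Because the mean is $-\kappa\mu$, it raises $\mathcal E+\mu T$ by exactly $d^2/2$. This is $o(H^2\ell^{2-k})$ since $k>-2$. Letting $\|u\|^2\to J(f)$ gives the upper bound.

*Lower bound for $\mu<0$.* Combine (13), Lemma 1(b) and (34).

*Lower bound for $\mu>0$.* This case occurs only for $k<-1$. By Lemma 1(a), $\Lambda(\mu)=F(\mu,c_\mu)$, where $c_\mu$ is a threshold of a minimizer. As $\mu\to0$ the minimizers converge to $\rho_0$, so $c_\mu\to R_0t_0$.

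The map $(t,\xi)\mapsto(\mu,c)$ is a local diffeomorphism at $(t_0,0)$. So (34) applies at $(\mu,c_\mu)$, with asymptotically the same $H$ and $\ell$ as on the curve. By (23), $\partial_c\tilde F=\mu(\kappa-K)$, and $\partial_cK<0$ nearby. Thus $\tilde F(\mu,\cdot)$ is smallest on the curve $K=\kappa$. Together with (13), this completes the proof of (35).

The orders now follow from the table.

- For $k<0$, $H$ has a positive limit, $\ell$ is asymptotically proportional to $|\mu|^{1/|k|}$, and $|\mu|\sim|s-\bar s|/v$. The exponent is $(2-k)/|k|=1+2/|k|$.
- For $0<k<1$, (28) and (29) show that $H$ is asymptotic to a positive multiple of $s-s_c$. The exponent is $2+(2-k)/k=1+2/k$.
- For $k=0$, (35) gives the essential singularity, with $C=4\pi^2\alpha\,v\,q(t_0)/R_0$.

For the amplitude, note that $H^2\ell^{2-k}J(f)=J(A+BS)$ by scaling. For $0<|k|<1$ we may therefore use instead the profile of Lemma 6(c), with $H=|kA|$ and $\ell^k=b_kH/|B|$. This gives (11), with $d_k=2\alpha a_kb_k$.

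### 5.3 The jellium $k=-1$

In terms of the quantile function,
$$\mathcal E+\mu T=\tfrac12\int_0^1(X-Y)^2du-\tfrac12\int_0^1Y^2du,\qquad Y(u)=2\alpha(2u-1)-\mu\,\mathbf 1_{u>1-\kappa}.$$
The unique minimizer is the $L^2$ projection of $Y$ onto nondecreasing functions. For $\mu\le0$ it is $Y$ itself. For small $\mu>0$ it replaces $Y$ by its average on $|u-1+\kappa|<\mu/(8\alpha)$. Hence, near $\mu=0$,
$$\Lambda(\mu)=\mathcal E_0+\bar s\mu-\frac{\kappa\mu^2}2+\frac{\mu_+^3}{96\alpha}.$$
By Lemma 1(c), (5) holds with $\nu=3$, $C_-=0$ and $C_+=1/(96\alpha\kappa^3)$. This completes the proofs of Theorems 2 and 3.

This amplitude corresponds to the jump $1/(16\alpha\kappa^3)$ of $\phi_\kappa'''$ found in [1]. It also provides a check on our formulas. As $k\to-1$ we have $d_k\to8\alpha$, $A\to1/(4\alpha)$ and $v\to\kappa$, so (11) gives the same $C_+$.

## 6. Conclusion

We have shown that the third-order transition of the jellium at the typical value of the TLS extends to all Riesz gases, with an order that depends on $k$. For $|k|<1$ the reason is that the density responds to a kink in the potential with a singularity $|x-c|^k$, or a logarithm at $k=0$. For $k\le0$ this response is unbounded, so an arbitrarily weak pull opens a gap. For $k>0$ a finite pull is needed. The other transitions found in [1] are absent for every $k>-1$.

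Several questions remain. For $|k|<1$ we proved analyticity in phase I but did not obtain a closed formula there. For $-2<k<-1$ we did not determine the phase diagram away from $\bar s$. Finally, (27) suggests Gaussian typical fluctuations of variance $v/\beta_N$, as in [1], but a central limit theorem does not follow from our estimates.

## Appendix A. Proof of Theorem 1

We have $E_N\ge\frac1{4N}\sum_ix_i^2-C$. So empirical measures of bounded energy are relatively compact in $W_1$, and the negative part of $g$ is uniformly integrable along them.

*Lower bound on the energy.* We show that $\liminf E_N\ge\mathcal E[\rho]$ when $\rho_N\to\rho$. For $k<1$, truncate $g$ from above, which makes the diagonal contribute $O(1/N)$, and then remove the truncation.

For $k\ge1$, let $X_N$ be the quantile function of $\rho_N$, and set
$$Y_{N,r}(u)=\frac Nr\Big[X_N\Big(u+\frac rN\Big)-X_N(u)\Big].$$
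The interaction in (1) is the average of $2\alpha\int_0^{1-r/N}g(Y_{N,r})\,du$ over $1\le r\le N$, with weights proportional to $r^{-k}$. These weights concentrate on $r=o(N)$. Along any such sequence, $Y_{N,r}\,du\to dX$ vaguely on $(0,1)$.

The function $g$ is convex, positive and decreasing on $(0,\infty)$. Lower semicontinuity of convex functionals of measures [17, Theorem 2.34] therefore gives $\liminf\int g(Y_{N,r})\ge\int g(X')$, where $X'$ is the almost everywhere derivative. Finally, $\int(X')^{-k}du=\int\rho^{k+1}dx$.

*Approximating configurations.* Given $\rho$ of finite energy, put $x_i=N\int_{(i-1)/N}^{i/N}X$. Then $\rho_N\to\rho$ in $W_2$, so the trap term and the contribution of the negative part of $g$ converge. The positive part $g_+$ is convex and nonincreasing on $(0,\infty)$. Jensen's inequality gives
$$\frac1N\sum_ig_+(x_{i+r}-x_i)\le\mathcal D(r/N),\qquad\mathcal D(h)=\int_0^{1-h}g_+\big(X(u+h)-X(u)\big)\,du.$$
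For $k<1$, monotonicity of $\mathcal D$ gives $\frac2N\sum_r\mathcal D(r/N)\le\iint g_+\,d\rho\,d\rho$. For $k\ge1$, Jensen's inequality gives $\mathcal D(h)\le h^{-k}\int g(X')$. In both cases $\limsup E_N\le\mathcal E[\rho]$.

*Probabilities.* Move each of these $x_i$ to the right by an amount in $((i-1)\delta/N,\,i\delta/N)$. All distances increase, so $E_N$ rises by at most $O(\delta)$, and $s$ changes by at most $\delta$. Together with their permutations, these configurations have volume $N!(\delta/N)^N\ge(\delta/e)^N$. For open $O$ it follows that
$$\liminf\beta_N^{-1}\ln\int_{s\in O}e^{-\beta_NE_N}\ge-\mathcal E_0-\inf_O\phi_\kappa.$$
For closed $G$,
$$\int_{s\in G}e^{-\beta_NE_N}\le e^{-(\beta_N-N)\inf_{s\in G}E_N}\int e^{-NE_N},$$
and the last integral is at most $e^{CN}$. Compactness and the lower bound on the energy give $\liminf\inf_{s\in G}E_N\ge\mathcal E_0+\inf_G\phi_\kappa$. Taking $O=G=\mathbb R$ estimates the partition function, and the theorem follows. ∎

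## Appendix B. Proof of Lemma 2

For $0<\gamma<1$ and Gegenbauer polynomials $C_n=C_n^{(\gamma+1/2)}$, it is known [18] that

$$(-\Delta)^\gamma\big[(1-y^2)_+^\gamma C_n\big]=\frac{\Gamma(2\gamma+n+1)}{n!}\,C_n\quad\text{on }(-1,1). \tag{36}$$

By symmetry of the Green function, the cases $n=0,1,2$ give the first line of (20). By (12), $-(g*u)''=a_k(-\Delta)^\gamma u$. This gives the first formula in (19). It also gives, on $(-1,1)$,
$$U:=g*\eta_t=e_0-L\,[(y-t)_+-e_1y],\qquad L=\frac{R_0^{k+2}}{2\alpha q(t)},$$
for some constants $e_0$ and $e_1$.

Take first $-1<k<0$, so that the double integrals below converge absolutely. Since $g*\omega$ is constant on the interval, $g'$ is odd and $xg'(x)=-kg(x)$, we have
$$\int U'\omega=0,\qquad\int U'\eta_t=0,\qquad\int yU'\eta_t=-\frac k2\int U\eta_t,\qquad\int U\omega=(g*\omega)(0).$$
The first relation gives $e_1=P(t)$, and the second gives $\int_t^1\eta_t=P(t)$. Direct integration gives
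$$(g*\omega)(0)=\frac{Lq(t)}{k(k+2)},\qquad\int(y-t)_+\,\omega=\frac{q(t)}{k+2}-tP(t).$$
So the fourth relation reads
$$e_0=L\Big[\frac{(k+1)q(t)}{k(k+2)}-tP(t)\Big].$$
With $W=\int_t^1y\eta_t-tP(t)/(k+2)$, the third relation becomes
$$W=\frac k2\Big[\frac{(k+1)q(t)}{k(k+2)}-W\Big].$$
Thus $W=(k+1)q(t)/(k+2)^2$, which proves the lemma for $-1<k<0$.

The distribution $\eta_t$ and the pairings in (20) are holomorphic in $k$ near $(-1,1)$ by (17), and near $(-2,0)$ by (18). At $k=-1$ the pole of $|y|^k$ is cancelled by $1/\Gamma(\gamma)$. The identities therefore extend to $-2<k<1$. To pass through $k=0$, replace $g$ by $g-1/k$, which changes only the additive constants. ∎

## Appendix C. Proof of Lemma 6

Put $\sigma=(1-k)/2$. Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $\varphi$ be a smooth even probability density supported in $3\le|y|\le4$. Write $\chi_M(y)=\chi(y/M)$ and $\varphi_M(y)=\varphi(y/M)/M$. Each profile satisfies $f\ge1/2$ for $|y|\ge M_1$, for some $M_1$.

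*(a)* The admissible set is closed and convex. It does not contain $0$, because $f$ is not a positive measure. It contains
$$u=-\chi_{M_1}f+\langle f,\chi_{M_1}\rangle\,\varphi_M$$
for large $M$. Indeed, $\hat u$ is $O(|p|)$ at zero and $O(|p|^{-1-k})$ at infinity, so $u\in\mathcal H$ since $k>-2$. Hence $0<J<\infty$. The minimizer is unique, and therefore even.

*(b)* Define $\Pi_Mu=\chi_Mu-\langle u,\chi_M\rangle\varphi_M$. The space $\mathcal H$ embeds in the Sobolev space $H^{-\sigma}$, on which $\Pi_1$ is bounded. On charges of mass zero supported in $[-4,4]$ the two norms are equivalent, because $|\hat u(p)|\le C|p|\,\|u\|_{H^{-\sigma}}$ for $|p|\le1$. So $\Pi_1$ is bounded on $\mathcal H$, and by scaling all the $\Pi_M$ have the same norm. Test functions of mass zero are dense in $\mathcal H$, and each is fixed by $\Pi_M$ for large $M$. Hence $\Pi_Mu\to u$ for every $u\in\mathcal H$.

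For the minimizer $u$,
$$\Pi_Mu+f=\chi_M(u+f)+(1-\chi_M)f-\langle u,\chi_M\rangle\varphi_M.$$
By duality $|\langle u,\chi_M\rangle|=O(M^{k/2})$, so the last term is $O(M^{k/2-1})$. For large $M$ the right side is therefore nonnegative, and at least $1/4$ for $|y|>2M$. To finish, add a small positive multiple of an even test function of mass zero that is positive on $[-3M,3M]$.

*(c)* Now $0<\sigma<1$. Let $\tau_r(y)=(r^2-y^2)_+^\sigma/\Gamma(2\sigma+1)$. By (36) with $\sigma$ in place of $\gamma$,
$$(-\Delta)^\sigma\tau_r=1-\Theta(|y|/r),$$
where $\Theta=0$ on $[0,1)$. The singular integral formula for $(-\Delta)^\sigma$ shows that $\Theta>1$ on $(1,\infty)$ and that $1-\Theta$ is integrable. Set
$$\psi=\int_0^1\tau_r\,r^{k-1}dr,\qquad u=(-\Delta)^\sigma\psi.$$
Splitting the integral at $r=|y|$ gives, for some constant $e$,
$$u(y)=\frac1k+e|y|^k+\mathbf 1_{|y|>1}\int_1^{|y|}\Theta(|y|/r)\,r^{k-1}dr.$$

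To identify $e$, note that $\Gamma(2\sigma+1)\psi(y)=\int_0^1(1-y^2/r^2)_+^\sigma\,dr$, and that
$$\int_0^\infty\big[1-(1-r^{-2})_+^\sigma\big]dr=\frac{\sqrt\pi\,\Gamma(\sigma+1)}{\Gamma(\sigma+\frac12)}=\frac{b_k}2\,\Gamma(2\sigma+1).$$
Thus $\psi+b_k|y|/2$ is smooth near zero. Then $u-b_kS$ is smooth there too, so $e|y|^k=b_kS(y)$.

With $f_*=-1/k-b_kS$, it follows that $u+f_*\ge0$, with equality on the support of $\psi$. For any admissible $u'$, the scalar product in $\mathcal H$ satisfies
$$(u,u'-u)=a_k\langle\psi,u'+f_*\rangle\ge0.$$
So $u$ is the minimizer. For $r\le r'$ we have $\int\tau_r(-\Delta)^\sigma\tau_{r'}=\int\tau_r=b_kr^{2-k}/(2-k)$. Therefore
$$\|u\|^2=\frac{2a_kb_k}{2-k}\int_0^1dr'\,r'^{\,k-1}\int_0^{r'}r\,dr=\frac{a_kb_k}{4-k^2}.\qquad∎$$
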